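# Limits of Distributed Koopman Operator Learning: Optimal Loss Rates and A Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how small the loss of distributed Koopman operator learning can be when each node lifts only its own state and the dictionary may be arbitrarily wide. For a generically nonsingular analytic network with $d$ states and $q$ nodes, the best loss over state-inclusive dictionaries and Koopman matrices of norm at most $\kappa$ is either $\Theta(\kappa^{-2r})$ for an integer $0\le r\le 2d-q$, or smaller than every power of $1/\kappa$. All these integers occur, and a finite test computes $r$. The second case characterizes linear networks driven by nonlinear blocks that do not interact. For dictionaries that also learn the coordinates, the same normal form is necessary for beating the rate $\kappa^{-2(2d-q)}$. The rates are computed for a Van der Pol oscillator and a glycolytic pathway.

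## I. Introduction

The Koopman operator [1], [2] describes a nonlinear system through the linear evolution of its observables. Extended dynamic mode decomposition fits a matrix to this evolution on a fixed dictionary [3], and neural variants train the dictionary as well [4], [5]. For large networks, Liu, Ding, Chen and Yeung [6] proposed that each node lift only its own state. They showed that the resulting distributed algorithm converges to a critical point when the weights and the Koopman matrix remain bounded. Their analysis leaves open what the decomposition costs: how small can this loss be, with unlimited width and perfect optimization?

Two recent results come closest. Peng, Zhu, Shen and Zhu [7, Prop. IV.1] give a two-node system for which every node-wise dictionary containing the square of a state has a residual bounded away from zero. This is an obstruction for a prescribed observable, which a trained dictionary may omit or let collapse (see [8] on collapse). Shang, Haseli, Cortés and Zheng [9] characterize surjective controlled systems that have an exact Koopman embedding with linear state recovery. These are linear systems driven by an autonomous nonlinear one. Their argument uses inputs that can be chosen freely at every step, whereas the input to a node is fed back through the network. Indeed, the direct analogue of their prediction criterion fails for networks (Example 4).

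Our first contribution is the order of the optimal loss. It is governed by one integer, which we call the depth of the network. The main step is a gap theorem: the depth is either infinite or at most $2d-q$, and this bound is sharp.

Our second contribution is a normal form for the networks of infinite depth. Its necessity extends to approximate models and to dictionaries from which the state is recovered nonlinearly. The proofs adapt two classical ideas. One is to replace a functional equation by linear conditions on jets, as in Abel's method in web geometry [10]. The other is to compare two direct decompositions modulo a center [11]; see [12] for unique decomposition of subsets of commutative groups.

Section II formulates the problem. Section III gives the depth test and the optimal rates. Section IV derives the normal form. Section V works out examples, including those that prove sharpness. Section VI concludes.

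## II. Distributed Koopman Learning Problem

Consider the network
$$x_{n+1}=f(x_n),\qquad x=(x^1,\dots,x^q)\in X=X_1\times\dots\times X_q,$$
where $X_i\subset\mathbb R^{d_i}$ is open and convex. Put $d=\sum_i d_i$ and
$$\nu=2d-q .$$
A *dictionary* is a Borel map $\psi(x)=(\psi_1(x^1),\dots,\psi_q(x^q))\in\mathbb R^m$ of any finite width $m$. This is the decomposition in [6, Assumption 3]. For data with distribution $\mu$, the population form of the loss in [6] is
$$\mathcal F(\psi,K)=\frac12\int\|\psi(f(x))-K\psi(x)\|^2\,d\mu(x).$$
The matrix $K$ may be dense.

**Assumption 1.** The map $f:X\to X$ is real analytic, and $\det Df\not\equiv0$.

**Assumption 2.** The probability measure $\mu$ has compact support in $X$. It dominates a positive multiple of Lebesgue measure on an open set $O$, and
$$O^+=\{x:\ x,f(x),\dots,f^{\nu+1}(x)\in O\}$$
is nonempty.

For instance, the data may fill an arbitrarily thin neighborhood of a limit cycle.

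Since $\psi=0$ has zero loss, a normalization is needed. We consider two.

- A dictionary is *state-inclusive* if every coordinate of $x$ is one of its entries, as in [4], [5].
- A dictionary is *$\Lambda$-regular*, for a given $\Lambda>0$, if on $O$ it is $C^2$ and satisfies
$$\|D\psi(x)v\|\ge\|v\|,\qquad \|D^2\psi(x)[v,v]\|\le\Lambda\|v\|^2 .$$

The second class lets every node learn nonlinear coordinates. For the one-layer networks of [6], the bounds assumed there on the activation and the weights give a Hessian bound independent of the width.

Following the constraint in [6, Assumption 2], define
$$\mathcal F^*(\kappa)=\inf\{\mathcal F(\psi,K):\ \psi\text{ state-inclusive, of any width},\ \|K\|_F\le\kappa\}.$$
Our lower bounds need only the spectral norm, and we write $\kappa(K)=\max(1,\|K\|_2)$.

## III. Optimal Loss Rates

A function is *nodal* if it depends on the state of one node only. It is *additive* if it is a sum of nodal functions, one per node. These summands are its *parts*, and they are unique up to constants. Additivity means that the mixed derivatives between nodes vanish. Hence an analytic function that is additive near one point is additive on $X$.

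Let $G_0$ be the list of state coordinates. If $g\circ f$ is additive for every $g\in G_n$, let $G_{n+1}$ list the parts of these functions. The *depth* $r\in\{0,1,\dots,\infty\}$ is the supremum of the $n$ for which $G_n$ is defined. Thus $r=\infty$ exactly when the states lie in a Koopman-invariant space, possibly of infinite dimension, spanned by nodal functions. Theorem 1 will show that the following test is correct.

> **Algorithm 1: Depth Test**
>
> 1. Initialize $G_0$ with the state coordinates.
> 2. For $n=0,\dots,\nu$: if $g\circ f$ is not additive for some $g\in G_n$, return $r=n$; otherwise form $G_{n+1}$.
> 3. Return $r=\infty$.

We work at generic points. Let $\mathcal A$ be the smallest ring of functions on $X$ that contains $1$ and the coordinates and is closed under partial differentiation and composition with $f$. It is a countable ring of analytic functions. Call $x$ *generic* if no nonzero element of $\mathcal A$ vanishes at $x$. Almost every point is generic. By Assumption 1, if $x$ is generic then so is $f(x)$, and every $Df^n(x)$ is invertible.

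Call a family of subspaces *rational* if it is the kernel of a matrix over the fraction field of $\mathcal A$. Each minor of such a matrix vanishes at all generic points or at none. Consequently, dimensions of rational families and inclusions between them are the same at all generic points.

At a generic $x$, consider germs of $C^{1,1}$ functions (functions with Lipschitz gradient) and 2-jets, both modulo constants. The map $f^n$ provides *time-$n$ coordinates* near $x$. Let $\Pi_{n,i}$ act on germs and jets by freezing all time-$n$ coordinates outside node $i$ at their values at $x$. It is composition with a local map whose derivative is
$$P_{n,i}=Df^n(x)^{-1}P_i\,Df^n(x),$$
where $P_i$ is the coordinate projection onto node $i$.

For a linear space $V$ of germs or jets, put
$$S_nV=\Big\{g:\ g=\sum_i\Pi_{n,i}\,g,\quad \Pi_{n,i}\,g\in V\text{ for all }i\Big\}\subset V .$$
The operation $S_n$ is monotone and idempotent. We say that $V$ *splits at time $n$* if $S_nV=V$. Define
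$$V_n(x)=S_n\cdots S_0(\text{all germs}),\qquad E_n(x)=S_n\cdots S_0(\text{all 2-jets}).$$
We write $f^*$ for the pullback of jets by $f$.

**Lemma 1.** Let $x$ be generic.

(a) The family $E_n$ is rational, and $E_{n+1}(x)\subset E_n(x)\cap f^*E_n(f(x))$.

(b) A germ lies in $V_n(x)$ if and only if its 2-jet at $y$ lies in $E_n(y)$ for almost every $y$ near $x$.

(c) We have $r\ge n$ if and only if the components of $f^n$ lie in $V_n(x)$.

*Proof.* (a) The matrix of $\Pi_{n,i}$ on jets is rational in the first two derivatives of $f^n$, so $S_n$ preserves rationality. The inclusions follow from monotonicity and the identity
$$f^*E_n(f(x))=S_{n+1}\cdots S_1(\text{all 2-jets}).$$

(b) A $C^{1,1}$ germ has 2-jets almost everywhere. It is additive in time-$n$ coordinates if and only if its mixed derivatives in those coordinates vanish almost everywhere. In that case the jets of its parts are obtained by applying $\Pi_{n,i}$ to its jets. Induction on $n$ proves (b).

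(c) Every nodal germ lies in $V_0$. If $g$ is nodal near $f^{k+1}(x)$, then $g\circ f^{k+1}$ lies in $V_{k+1}$ exactly when it lies in $V_k=S_kV_k$. Thus
$$g\circ f^{k+1}\in V_{k+1}\iff
\begin{cases}g\circ f\text{ is additive near }f^k(x),\text{ and}\\ \tilde g\circ f^k\in V_k\text{ for each part }\tilde g\text{ of }g\circ f.\end{cases}\tag{1}$$
This is the recursion defining the depth, because local and global additivity agree for analytic functions. ∎

The next lemma is the source of the number $2d-q$.

**Lemma 2.** Suppose that $V_{\nu+1}$ contains a coordinate system at some generic point. Then, at every generic point, $E=E_\nu$ and $V=V_\nu$ split at every time, and $E(x)=f^*E(f(x))$. In particular, $E_n=E$ for $n\ge\nu$.

*Proof.* By Lemma 1(b), there is a generic $x$ at which the gradients of the jets in $E_{\nu+1}$ fill $(\mathbb R^d)^*$. Let $Q_n\subset E_n(x)$ consist of the jets with zero gradient, viewed as symmetric bilinear forms. Then
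$$\dim E_n=d+\dim Q_n\qquad(n\le\nu+1).\tag{2}$$

For a word $w=(i_0,\dots,i_n)$, let $U_w$ be the image of $P_{n,i_n}\cdots P_{0,i_0}$. For fixed $n$, these spaces span $\mathbb R^d$. On forms, $\Pi_{n,i}$ acts by $Q\mapsto Q(P_{n,i}\,\cdot,P_{n,i}\,\cdot)$. Induction therefore shows that $Q\in Q_n$ if and only if the $U_w$ are pairwise $Q$-orthogonal.

Let $Z_w$ be the annihilator of $\sum_{w'\ne w}U_{w'}$. The spaces $Z_w$ are independent. Indeed, if $\sum_w\theta_w=0$ with $\theta_w\in Z_w$, then each $\theta_w$ also vanishes on $U_w$, and so is zero. We claim that
$$Q_n=\bigoplus_w\operatorname{Sym}^2Z_w .\tag{3}$$
The inclusion $\supset$ is immediate. Conversely, if $Q\in Q_n$, then $Q(v,\cdot)\in Z_w$ for $v\in U_w$. Hence $Q$ factors through the evaluation map $\mathbb R^d\to\bigoplus_w Z_w^*$. This map is onto and sends each $U_w$ into $Z_w^*$, so it sends $U_w$ onto $Z_w^*$. Thus $Q$ is block diagonal, which proves (3).

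Now define
$$\Phi_n=\sum_{w:\,Z_w\ne0}(2\dim Z_w-1)\ge0,\qquad\text{so that }\Phi_0=\nu .$$
Let $Z'$ be a nonzero block at level $n+1$. For $\theta\in Z'$, the form $\theta\otimes\theta$ belongs to $Q_{n+1}\subset Q_n$. By (3), $\theta$ lies in a single block at level $n$. A real vector space is not a finite union of proper subspaces, so all of $Z'$ lies in one such block.

An old block of dimension $a$ that contains $b\ge1$ new blocks contributes at most $2a-b$ to $\Phi_{n+1}$. If it contains none, it contributes zero. Its contribution therefore drops unless the block is unchanged. Hence $Q_{n+1}\ne Q_n$ implies $\Phi_{n+1}\le\Phi_n-1$, and so $Q_{k+1}=Q_k$ for some $k\le\nu$.

By (2) and Lemma 1(a), comparison of dimensions gives
$$E_k(x)=E_{k+1}(x)=f^*E_k(f(x))$$
at every generic point. Since $E_k(x)$ splits at time $k$, the space $E_k(f^k(x))$ splits at time $0$. By rationality, $E_k$ splits at time $0$ at all generic points. Pulling back by $f^n$ shows that it splits at every time $n$. Thus $E_n=E_k$ for $n\ge k$. The assertion about $V$ follows from Lemma 1(b). ∎

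We next turn a small loss into exact identities.

**Lemma 3.** Let $0\le n\le\nu$, and suppose that $\kappa(K^t)^{2n}\mathcal F(\psi^t,K^t)\to0$ as $t\to\infty$.

(a) If the $\psi^t$ are state-inclusive, then $r\ge n+1$.

(b) If they are $\Lambda$-regular, then $V_{n+1}(x_0)$ contains a coordinate system for every generic $x_0\in O^+$.

*Proof.* Fix a generic $x_0\in O^+$, and put $x_k=f^k(x_0)$. We first find a coordinate system $h$ near $x_{n+1}$ made of nodal $C^{1,1}$ functions. Each component will be, modulo constants, a uniform limit of functions $\ell^t\psi^t$ with row vectors $\|\ell^t\|\le1$.

In case (a), take the states. In case (b), multiply $\psi_i^t$ by the pseudoinverse of $D\psi_i^t(x_{n+1}^i)$, which has norm at most one. The resulting maps have identity derivative at $x_{n+1}^i$ and uniformly bounded second derivatives nearby. The Arzelà–Ascoli theorem gives $h$ along a subsequence.

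Choose small product neighborhoods $B_k$ of $x_k$, in decreasing order of $k$. For $k\le n$, require that $B_k\subset O$, that $f(B_k)\subset B_{k+1}$, and that $f$ be a diffeomorphism near $\overline{B_k}$. Let $H_k$ be $L^2(B_k)$, with Lebesgue measure, modulo constants. Composition with $f$ is bounded from $H_{k+1}$ to $H_k$. Functions of different nodes are orthogonal in $H_k$. Thus the additive functions form a closed subspace, on which taking a part is continuous.

Call a nodal $C^{1,1}$ function $g$ *$k$-admissible* if it is a limit in $H_k$ of functions $\ell^t\psi^t$ with $\|\ell^t\|\le\kappa(K^t)^{n+1-k}$. Suppose $k\ge1$, and put $e^t=\psi^t\circ f-K^t\psi^t$. By Assumption 2,
$$\|\ell^te^t\|_{H_{k-1}}\le C\,\kappa(K^t)^n\sqrt{\mathcal F(\psi^t,K^t)}\to0 .$$
Consequently,
$$\ell^tK^t\psi^t=(\ell^t\psi^t)\circ f-\ell^te^t\longrightarrow g\circ f\quad\text{in }H_{k-1}.$$
The left side is additive, so $g\circ f$ is additive on $B_{k-1}$. Restricting the row $\ell^tK^t$ to the features of one node shows that every part of $g\circ f$ is $(k-1)$-admissible.

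By (1) and induction, $g\circ f^k\in V_k(x_0)$ for every $k$-admissible $g$. In particular, the components of $h\circ f^{n+1}$ lie in $V_{n+1}(x_0)$. This proves (b), and Lemma 1(c) gives (a). ∎

These lemmas determine the optimal loss.

**Theorem 1.** Under Assumptions 1 and 2, exactly one of the following holds as $\kappa\to\infty$.

1. The depth satisfies $r\le2d-q$, and $\mathcal F^*(\kappa)=\Theta(\kappa^{-2r})$.
2. The depth is infinite, and $\mathcal F^*(\kappa)=O(\kappa^{-2n})$ for every $n$.

*Proof.* **(1) The gap.** Suppose $r\ge\nu+1$. By Lemma 1(c), Lemma 2 applies, and the jets of the components of $f^{\nu+1}$ lie in $E$ at some generic $x$. By invariance of $E$, the jets of the state coordinates lie in $E(f^{\nu+1}(x))$. By rationality, they lie in $E$ at every generic point. Invariance then puts the jets of $f^n$ in $E\subset E_n$ for every $n$. Lemma 1 gives $r=\infty$.

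**(2) Lower bound.** Let $r\le\nu$. If the infimum of $\kappa(K)^{2r}\mathcal F(\psi,K)$ over state-inclusive $\psi$ and all $K$ were zero, Lemma 3(a) would give $r\ge r+1$.

**(3) Upper bound.** Fix a finite $n\le r$ and $0<\delta\le1$. Use the features
$$\delta^kg,\qquad g\in G_k,\quad 0\le k\le n.\tag{4}$$
For $k<n$, the function $\delta^kg\circ f$ equals $\delta^{-1}$ times a sum of features of level $k+1$. Use these identities as rows of $K$, and set the rows of level $n$ to zero. Then $\|K\|_F\le C/\delta$ and $\mathcal F\le C\delta^{2n}$, with $C$ independent of $\delta$. Take $\delta=C/\kappa$. ∎

**Remark 1.** A centralized learner ($q=1$) always has $r=\infty$, so a finite exponent is entirely a cost of distribution. Construction (4) also shows that a loss can fall merely because features shrink while $K$ grows. For each $\Lambda>0$, this dictionary is $\Lambda$-regular when $\delta$ is small.

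## IV. Normal Form and Learned Coordinates

We now identify the networks that escape the power law. The network is in *relay form* along a trajectory $(x_n)$ if near each $x_n$ there are nodal $C^1$ coordinates, centered at $x_n$ and grouped as $(u,(z_\alpha)_\alpha)$, in which the step from time $n$ to time $n+1$ reads
$$u^+=A_nu+\sum_\alpha b_{n,\alpha}(z_\alpha),\qquad z_\alpha^+=z_\alpha .\tag{5}$$
Each block $z_\alpha$ must lie entirely in one node $\alpha(n)$, and the itinerary $n\mapsto\alpha(n)$ must be periodic. Either $u$ or $z$ may be absent.

The coordinates move with the trajectory, so $z_\alpha^+=z_\alpha$ allows arbitrary locally invertible dynamics inside a block. Blocks may be passed between nodes, but nothing acts on them from outside. Call a function *adapted* if, up to a constant, it has the form $\ell u+\sum_\alpha c_\alpha(z_\alpha)$ for a row vector $\ell$.

**Lemma 4.** Let $V$ be a linear space of germs at a generic point $x_0$. Suppose that it contains a coordinate system and splits at every time. Then the network is in relay form along the trajectory of $x_0$, and the members of $V$ are adapted at every time.

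*Proof.* Normalize all germs to vanish at $x_0$.

**(1) Linear directions.** Let $R$ be the space of germs of vector fields $\xi$ such that $\xi g$ is constant for every $g\in V$. In any coordinate system drawn from $V$, these fields are constant. Put
$$V^0=\{g\in V:\ \xi g=0\text{ for all }\xi\in R\}.$$
A germ $g\in V$ belongs to $V^0$ exactly when $dg(x_0)$ annihilates $R(x_0)$. Hence the differentials of $V^0$ span this annihilator.

Since $V$ splits at time $n$, it contains a coordinate system that is nodal at time $n$. In these coordinates, the node-$i$ component $\xi_i$ of $\xi\in R$ satisfies $\xi_ig=\xi(\Pi_{n,i}g)$ for $g\in V$. Thus $\xi_i\in R$, and $\Pi_{n,i}$ preserves $V^0$.

**(2) The projections commute on $V^0$.** Let $\Pi=\Pi_{n,i}$ and $\Pi'=\Pi_{k,j}$, and write $\bar\Pi=I-\Pi$ and $\bar\Pi'=I-\Pi'$. For points $a,b$ near $x_0$, let $a*b$ take its time-$n$ coordinates in node $i$ from $a$ and the rest from $b$. Define $a\diamond b$ in the same way for time $k$ and node $j$. For $g\in V$,
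$$g(a*b)=\Pi g(a)+\bar\Pi g(b),\qquad g(a\diamond b)=\Pi'g(a)+\bar\Pi'g(b).$$
Put $M(a,b)=\big((a*b)\diamond(a*x_0)\big)*a$ and $T=\bar\Pi\Pi'\Pi$. Expanding gives
$$\begin{aligned}
g(M(a,b))&=\Pi'\Pi g(a*b)+\bar\Pi'\Pi g(a*x_0)+\bar\Pi g(a)\\
&=g(a)+Tg(b).
\end{aligned}$$
Apply this to a coordinate system $y$ drawn from $V$, and put $\sigma=Ty$. In these coordinates $M(a,b)=a+\sigma(b)$, so
$$g(a+\sigma(b))=g(a)+Tg(b)\qquad(g\in V).\tag{6}$$

The span $N$ of $\{\sigma(b):\|b\|<\epsilon\}$ is independent of $\epsilon$ for small $\epsilon$. It is also spanned by the columns of $D\sigma(b)$ for $\|b\|<\epsilon$. Differentiating (6) in $b$ shows that $dg(\cdot)\,D\sigma(b)$ is constant near $0$ for all small $b$. Hence $N\subset R$. Setting $a=0$ in (6) now gives $Tg(b)=g(\sigma(b))=0$ for $g\in V^0$.

Thus $\Pi'$ preserves $\Pi_{n,i}V^0$ for every $i$. It therefore commutes with every $\Pi_{n,i}$ on $V^0$.

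**(3) Coordinates.** Decompose $V^0$ into the joint eigenspaces
$$V^0_\alpha=\Pi_{0,\alpha(0)}\cdots\Pi_{n,\alpha(n)}V^0 .$$
Their spaces of differentials at $x_0$ are independent, because they consist of joint left eigenvectors of the $P_{k,i}$ with different lists of eigenvalues. Choose a tuple $z_\alpha$ in $V^0_\alpha$ whose differentials form a basis for those of $V^0_\alpha$.

Complete $z=(z_\alpha)_\alpha$ to coordinates drawn from $V$. Then $R$ consists of all constant fields annihilating $z$, so every member of $V^0$ is a function of $z$. The projection onto $V^0_\alpha$ is composition with a map that keeps $z_\alpha$ and sends the other blocks to zero. Hence members of $V^0_\alpha$ depend on $z_\alpha$ alone. In particular, at most $d$ summands are nonzero. The decomposition therefore stops refining as $n$ grows, and each block acquires an infinite itinerary $\alpha$.

For each $n$ and $i$, complete the blocks with $\alpha(n)=i$ to coordinates of node $i$, using members of $\Pi_{n,i}V$. Let $u_n$ collect the added functions. For every $g\in V$, some $g-\ell u_n$ has its differential at $x_0$ in the span of $dz$, and so lies in $V^0$. Thus $g$ is adapted. Applying this to the components of $u_{n+1}$ gives (5).

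**(4) Periodicity.** For any infinite sequence $\beta$ of nodes, let $Y_\beta$ be the space of covectors fixed by all $P_{n,\beta(n)}$. It is a decreasing intersection of rational families, so its dimension $\rho(\beta)$ is the same at all generic points. These spaces are independent, so $\sum_\beta\rho(\beta)\le d$.

If $\gamma$ is the left shift of $\beta$, then $Y_\beta(x)\subset Y_\gamma(f(x))\,Df(x)$. Hence
$$\sum_{\beta\text{ with shift }\gamma}\rho(\beta)\le\rho(\gamma).$$
Summing over $\gamma$ forces equality throughout. The shift therefore maps the finite set $\{\beta:\rho(\beta)>0\}$ onto itself, so each of its members is periodic. Every block itinerary belongs to this set, because the components of $dz_\alpha(x_0)$ lie in $Y_\alpha$. ∎

**Theorem 2.** Under Assumption 1, the following are equivalent.

1. The depth exceeds $2d-q$.
2. The depth is infinite.
3. For almost every initial state, the network is in relay form along its trajectory, with the state coordinates adapted at every time.

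*Proof.* The first step in the proof of Theorem 1 uses only Assumption 1 and shows that statements 1 and 2 are equivalent. It also shows that, when they hold, $V$ contains the components of every $f^n$. Lemmas 2 and 4 then give statement 3.

Conversely, adapted functions are additive and have adapted parts. By (5), composition with $f$ takes adapted functions at time $n+1$ to adapted functions at time $n$. By induction and analyticity, every $G_k$ is defined. ∎

Part of this structure is visible globally in linear coordinates.

**Corollary 1.** If $r=\infty$, a linear change of variables in each node gives $x^i=(\bar u^i,\bar z^i)$ with
$$\bar u^+=A\bar u+\sum_j b_j(\bar z^j),\qquad \bar z^+=\Gamma(\bar z)\tag{7}$$
on all of $X$, and some iterate of $\Gamma$ has no coupling between nodes. Moreover:

(a) If no diagonal block $\partial f_i/\partial x^i$ is identically singular, then $\Gamma$ itself has no coupling.

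(b) If all nodes are scalar, then $\Gamma_i$ depends only on $\bar z^{\pi(i)}$ for a permutation $\pi$ of the $\bar z$-nodes.

Conversely, (7) with $\Gamma$ as in (a) or (b) implies $r=\infty$.

*Proof.* Let $W$ be the space of analytic functions on $X$ whose jets lie in $E$ almost everywhere. It contains the states, consists of additive functions, and is closed under taking parts and under composition with $f$. Put
$$L=\{v\in\mathbb R^d:\ \partial_vg\text{ is constant for all }g\in W\}.$$
Closure under parts gives $L=\bigoplus_iL_i$ with $L_i\subset\mathbb R^{d_i}$.

For $v\in L$, the vector $Av=Df(x)v$ is constant. For $g\in W$, so is $(\partial_{Av}g)\circ f=\partial_v(g\circ f)$. Since $f(X)$ has interior, $Av\in L$. Choosing coordinates with $L_i=\{\bar z^i=0\}$ gives (7), by convexity of $X$ and additivity of $f$.

In Lemma 4 applied to $V$, the fields in $R$ are constant in the state coordinates and belong to $L$. Hence the components of $\bar z^i\circ f^n$ lie in $\Pi_{n,i}V^0$. They depend only on the nodes $\alpha(0)$ with $\alpha(n)=i$, first locally and then globally by analyticity. Taking $n$ to be a common period shows that $\Gamma^n$ has no coupling.

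For (a), write a nonzero $\theta\in Y_\alpha$ as $\eta\,Df$, with $\eta$ supported on node $j=\alpha(1)$. If $\alpha(0)\ne j$, then $\eta\,\partial f_j/\partial x^j=0$, which is impossible at a generic point. So we may take $n=1$.

For (b), at most one block has $\alpha(1)=i$, so $\Gamma_i$ depends on one node. Generic invertibility of $D\Gamma$ makes $\pi$ a permutation.

In both cases the functions $\ell\bar u+\sum_jc_j(\bar z^j)$ form an invariant space spanned by nodal functions. This proves the converse. ∎

**Remark 2.** In (7), the variables $\bar z$ receive no input from $\bar u$. Thus a strongly connected network of scalar nodes has infinite depth only if it is affine or its graph is a single directed cycle without self-loops.

Learning the coordinates does not avoid the normal form.

**Theorem 3.** Under Assumptions 1 and 2, fix $\Lambda>0$. Either the network is in relay form along almost every trajectory starting in $O^+$, or there is $c>0$ such that
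$$\mathcal F(\psi,K)\ge c\,\kappa(K)^{-2(2d-q)}\tag{8}$$
for every $\Lambda$-regular dictionary, of any width, and every $K$.

*Proof.* If no such $c$ exists, Lemma 3(b) shows that $V_{\nu+1}(x_0)$ contains a coordinate system for every generic $x_0\in O^+$. Apply Lemmas 2 and 4. ∎

## V. Examples

We first treat Euler discretizations, with a small step $\tau>0$, of the two systems simulated in [6]. Each has one scalar state per node. Scalar coordinates are denoted by $s_k$.

**Example 1 (Van der Pol oscillator).** For $\gamma>0$, let
$$f_1=\phi(s_1)-\tau\gamma s_2,\qquad f_2=s_2+\frac{\tau}{\gamma}s_1,\qquad \phi(s)=s+\tau\gamma\Big(s-\frac{s^3}{3}\Big).$$
The map is additive, and $G_1$ contains $\phi(s_1)$. Since
$$\partial_1\partial_2(h\circ f_1)=-\tau\gamma\,\phi'(s_1)\,h''(f_1),$$
the function $h\circ f_1$ is additive only for affine $h$. Hence $r=1$ and $\mathcal F^*(\kappa)=\Theta(\kappa^{-2})$.

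The rate is the same for $\Lambda$-regular dictionaries. If $V_2$ contained a coordinate system, it would contain $h(s_1)\circ f^2$ with $h$ nonconstant. By (1), first $h$ and then $\phi$ would be affine. Lemma 3(b) and Remark 1 now give matching bounds.

**Example 2 (Glycolytic pathway).** The fourth component has the form
$$f_4=s_4+\tau\big(k_3s_3(a-s_6)-k_4s_4s_5-k_7(s_4-s_7)\big),$$
with positive constants. If $h\circ f_4$ were locally additive with $h'\ne0$, the ratio of its derivatives in $s_3$ and $s_7$ would depend on those two variables only. This ratio is $k_3(a-s_6)/k_7$. Thus $V_1$ contains no coordinate system, and $r=0$.

By Lemma 3, the loss has a positive lower bound under either normalization, independent of the width and of $K$. This is consistent with the accurate predictions in [6], where the data lie on one trajectory and Assumption 2 does not hold.

**Example 3 (Sharpness).** Let $2\le q\le d$ and $p=d-q+1$. Node 1 holds $s_1,\dots,s_p$, and every other coordinate is a separate node. With indices modulo $d$, define
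$$f_{p+1}=s_p^2+s_{p-1},\qquad f_k=s_{k-1}\quad(k\ne p+1).$$
The Jacobian determinant is $\pm2s_p$.

Follow $s_{p+1}$ through Algorithm 1. It becomes $s_p^2+s_{p-1}$, after which the indices decrease by one per step. At step $p$ the two terms separate. The square reaches $s_{p+1}^2$ at step $d$ and then becomes $(s_p^2+s_{p-1})^2$. The first nonadditive function is $(s_1^2+s_d)^2$, at step $d+p$. The other coordinates and the separated linear terms repeat this history with a delay. Hence
$$r=d+p-1=2d-q .$$

Replacing $f_{p+1}$ by $s_p+s_{p-1}^2$ advances the square by one step and gives $r=2d-q-1$. Running these two systems with smaller $p$ and $q$, and keeping the spare coordinates fixed, gives every value from $1$ to $2d-q$. The map that replaces $s_1$ by $s_1s_d$ and fixes the other coordinates has $r=0$.

The first system also shows that (8) is sharp. Put $y_n=s_{p+1}\circ f^n$. Then $y_{n+d}=y_n^2+y_{n+1}$, and at time $n+1$ the variables $y_n$ and $y_{n+1}$ lie in different nodes. Suppose that a space $V$ contains a coordinate system and splits at every time. Every function of $y_{n+d}$ in $V$ is additive at time $n+1$, and hence affine. Splitting at time $n+d$ supplies a nonconstant one, so $y_n^2\in V$ for every $n$. For $n=d$ this is a nonaffine function of $y_d$, a contradiction. Lemmas 2 and 3(b) give (8), and dictionary (4) attains its order.

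**Example 4 (Additive prediction is not enough).** Take three scalar nodes. Rotate $(s_1,s_2)$ by $\pi/4$, and set $f_3=s_3+s_1^2+s_2^2$. Every iterate of $f$ is additive, because the rotation preserves $s_1^2+s_2^2$. However, $s_1^2\circ f$ is not additive, so $r=1$ and no exact state-inclusive distributed model exists. In contrast, for the controlled systems of [9], input-affine prediction at all horizons does imply an exact embedding, possibly of infinite dimension.

## VI. Conclusion

We have shown that the optimal state-inclusive loss of distributed Koopman learning is determined, up to constants, by the depth of the network whenever that depth is finite. The possible finite depths are exactly $0,\dots,2d-q$, and infinite depth corresponds to a linear network driven by noninteracting nonlinear blocks. For learned coordinates we obtained the sharp worst-case exponent and the necessity of the same normal form, but not the exponent of each individual network. The lower bounds require data that fill an open set. Data confined to a lower-dimensional attractor need a different analysis.
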